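\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\calS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\port}[1]{\langle #1\rangle}

\title{Convergence and Outcome Selection in Iterative Voting\\ over Many Randomly Encoded Binary Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what iterative voting selects when a fixed odd number $n\ge3$ of agents decides $p\to\infty$ binary issues. Alternatives are assigned to combinations of issues uniformly at random, and best responses are scheduled at random from the truthful vote profile. Our main theorem allows correlated rankings. It assumes that ranks have a limiting joint distribution without outliers, that agents have distinct favorites, that no majority shares a near-favorite, and that the majority tournament is not asymptotically regular. With high probability the dynamics then converge, after exponentially many steps, to an approximate solution of an explicit maximization problem over pairwise vote counts. Only a vanishing fraction of alternatives Pareto dominates this outcome. Under impartial culture, which needs a separate argument, we prove convergence with high probability in $p^{n+o(1)}$ steps, to an outcome that every agent ranks in the top $O(\log^2p/p)$ fraction. In both settings, local dominance with an uncertainty of even one vote on each issue typically permits no step at all, and returns an asymptotically uniform alternative.
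\end{abstract}

\section{Introduction}

Consider a small board that must approve the design of a building. The design consists of many yes-or-no decisions, and the merit of each depends on the others: a roof garden is attractive with an elevator and useless without one. If the members vote for their favorite designs and each decision follows the majority, the resulting mixture may be one that all of them dislike. This is a \emph{multiple-election paradox} \citep{BKZ98,LN00}.

\emph{Iterative voting} (IV) offers a possible remedy. The board publishes the tally, and members revise one vote at a time until nobody wishes to continue. \citet{KMRX23} studied this procedure for nonseparable preferences. They showed that it can cycle and gave two sufficient conditions for convergence. They also simulated it on uniformly random rankings. There, best responses often failed to converge, uncertainty about the tally removed nearly all failures, and IV improved welfare by an amount that shrank with the uncertainty. Their first open problem is to prove welfare properties of multi-issue IV, particularly beyond uniformly random rankings.

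Convergence alone would not justify the procedure, since a process can stop at a bad outcome. We therefore ask: (1) \emph{Does multi-issue IV typically converge when there are many interdependent issues, and how long does it take?} (2) \emph{Which alternative does it select?}

The second question is difficult because there is no potential function to maximize. Each step benefits one agent and may harm all the others. The same preferences can admit exponentially many equilibria, together with cycles from which there is no escape. We must determine which of these the process meets first.

\subsection{Our Contribution}

On the conceptual side, we separate the agents' rankings from the way alternatives are described by issues. We fix the rankings, which may be strongly correlated, and draw the description uniformly at random. Every neutral distribution of preferences, including the one simulated by \citet{KMRX23}, is a mixture of such instances. Throughout, the number $n\ge3$ of agents is odd and fixed, and the number $p$ of binary issues grows. Dynamics start from the truthful vote profile, and the scheduler is uniformly random.

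On the technical side, we show that best-response dynamics then implement an explicit voting rule (Theorem~\ref{thm:main}). Suppose that ranks have a limiting distribution without outliers, favorites are distinct, no majority shares a near-favorite, and the majority tournament is not asymptotically regular. With high probability the dynamics converge, and the outcome approximately maximizes a \emph{stability score} subject to winning more than half of its pairwise contests. The same score governs the exponential convergence time. The rule is asymptotically Pareto efficient (Corollary~\ref{cor:pareto}), although it can reject a Condorcet winner (Example~\ref{ex:line}).

Impartial culture lies outside these assumptions, because some alternatives are near the top for everybody. We prove that with high probability best responses find one in $p^{n+o(1)}$ steps (Theorem~\ref{thm:ic}). Asymptotically, this attains the maximum Borda welfare and doubles the expected welfare of truthful voting.

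Finally, we observe that uncertainty removes these benefits (Proposition~\ref{prop:ldi}). With many issues, local dominance dynamics typically converge because nobody ever moves. These asymptotic results do not contradict the experiments of \citet{KMRX23}, which use at most five issues, but they reverse the comparison that those experiments suggest.

\subsection{Related Work}

Issue-by-issue voting is known to be inefficient in the worst case \citep{LN00,BK10}, and strategic sequential voting has severe paradoxes of its own \citep{XCL11}. \citet{AO12} study Bayesian equilibria of one-shot multi-issue elections. Evidence that iteration helps comes from simulations \citep{BHY14,KMRX23} and laboratory experiments \citep{GLOA22}. \citet{Nunley26} simulates repeated sincere voting on rugged landscapes. We know of no earlier theorem identifying the outcome of multi-issue IV when all issues are interdependent.

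Single-issue IV was introduced by \citet{MPRJ10}, and its local dominance version by \citet{MLR14}. Its welfare has been analyzed in the worst case by \citet{BCMP13} and on average by \citet{KX21,KX24}. The average-case results fix the number of alternatives and let the electorate grow. They start from a process that is already known to converge. In a spirit closer to ours, \citet{BB24} show that a simple urn process approximates maximal lotteries.

Another related literature concerns response dynamics in random games. \citet{ACSZ21} analyze them through percolation on the hypercube, and \citet{JSST23} prove that most large generic games with an equilibrium have well-connected response graphs. There, payoffs can be taken independent across strategy profiles. Here, exponentially many vote profiles share each outcome, and the process can last longer than there are outcomes. The entropy constraint in our score has the same origin as freezing in the random energy model of \citet{Derrida81}. Our proofs use standard drift and concentration arguments, the method of types \citep{CT06}, and the path-counting estimator of \citet{Knuth75}.

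\section{Preliminaries}

\paragraph{Basic model.}
There are $n=2h-1\ge3$ agents, $p$ binary issues, and $m=2^p$ alternatives. A \emph{preference profile} $P_p$ gives each agent a strict ranking of the alternatives. An \emph{encoding} is a bijection from the \emph{outcomes} $\{0,1\}^p$ to the alternatives. We draw it uniformly at random and identify an outcome with its alternative. Each agent votes for a string in $\{0,1\}^p$, and each issue is decided by majority. The \emph{truthful} vote is the string of the agent's favorite alternative. We write $x\oplus i$ for outcome $x$ with issue $i$ reversed.

We fix $n$ and let $p\to\infty$. ``With high probability'' (whp) means with probability $1-o(1)$. Implicit constants may depend on all fixed parameters. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy.

\paragraph{Improvement dynamics.}
We use the two dynamics of \citet{KMRX23}. In a \emph{best-response} (BR) step, an agent changes their vote on one issue and strictly prefers the new outcome. BR dynamics start from the truthful vote profile and choose uniformly among all available steps. They \emph{converge} on reaching an \emph{equilibrium}, where no step is available.

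Under \emph{$\ell_\infty$ uncertainty}, agent $j$ regards as possible all tallies of the other agents in which each count on each issue $i$ is within $r_j^i$ of its true value. A \emph{local dominance improvement} (LDI) step is a change on one issue that gives $j$ a better outcome for some such tally and a worse outcome for none.

\paragraph{States.}
An issue is \emph{tight} if its vote is $h$ against $h-1$. BR steps occur only on tight issues and leave them tight. Let $k$ be the number of tight issues in the truthful vote profile, and ignore the others.

Let $V$ be the set of the $2\binom nh$ possible \emph{columns} of votes on a tight issue. For $v\in V$, let $M(v)$ be its majority. For $j\in M(v)$, let $v^j$ be the column with $j$'s vote reversed. Then $M(v^j)$ consists of $j$ and the agents outside $M(v)$, and $(v^j)^j=v$. The \emph{edges} $\{v,v^j\}$ make $V$ a connected graph.

A \emph{state} is an element $s$ of $\calS=V^k$. Its \emph{neighbors} are obtained by changing one column along an edge. If $s$ has outcome $x$, then agent $j$ has a BR step on issue $i$ exactly when $j\in M(s_i)$ and $j$ prefers $x\oplus i$ to $x$. The \emph{degree vector} of $s$ has entries $d_j(s)=|\{i:j\in M(s_i)\}|$, which sum to $hk$.

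If favorites are distinct, the truthful votes are within $o(1)$ in total variation of independent uniform strings. Hence whp
\begin{equation}\label{eq:start}
k=\Big(2^{1-n}\tbinom nh+o(1)\Big)p,\quad\text{and each column occurs } \frac{k}{|V|}+o(k)\text{ times initially.}
\end{equation}

\paragraph{Cultures.}
The \emph{rank} $y_j(x)$ is the fraction of alternatives that $j$ prefers to $x$, so smaller ranks are better. Let $\mu_p$ be the distribution of the \emph{rank vector} $y(x)\in[0,1]^n$ of a uniform alternative.

\begin{dfn}
A \emph{culture} is a probability measure $\mu$ on $[0,1]^n$ with uniform marginals. Write $K$ for its support. The profiles $P_p$ \emph{have culture $\mu$} if $\mu_p\to\mu$ weakly and the largest distance of a rank vector from $K$ tends to zero. The culture is \emph{divided} if no point of $K$ has $h$ or more zero coordinates.
\end{dfn}

The distance condition excludes outliers. In a divided culture, no alternative is near the top for a whole majority. For instance, sample alternatives independently from a density on a compact region of Euclidean space, and let agents rank them by distance from distinct ideal points in its support. Almost surely, the resulting profiles have a divided culture and eventually have distinct favorites.

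Since $\mu$ has continuous marginals, $\mu_p(B)-\mu(B)\to0$ uniformly over axis-parallel boxes $B$.

\section{Best-Response Dynamics}

\subsection{The Selected Outcome}

For $u\in[0,1]^n$ and $Z\sim\mu$, let $\lambda_u$ be the law of the set $\{j:u_j<Z_j\}$ of agents who prefer $u$ to $Z$. Let $\pi_u$ be the law of its size. Both are continuous in $u$. The \emph{Copeland score} $c(u)=\pi_u(\{h,\dots,n\})$ is the fraction of alternatives that $u$ beats by majority. Put
\[
w_q=\binom qh\Big/\binom nh .
\]
This is the probability that a uniform set of $h$ agents lies within a given set of $q$ agents.

\begin{dfn}[Stability score]
For $c(u)>0$, let
\[
\Psi(u)=\max_\nu\Big\{\sum_{q=h}^n\nu(q)\log w_q-D(\nu\|\pi_u)\Big\},
\]
where $\nu$ ranges over distributions on $\{h,\dots,n\}$ with $D(\nu\|\pi_u)\le\max\{\log2,\,-\log c(u)\}$.
\end{dfn}

Think of $\nu$ as describing the contests between an outcome and its $k$ neighbors. The first term measures the fraction of states with this outcome that are equilibria. The second measures how rare such a neighborhood is. Neighborhoods rarer than $2^{-k}$ do not occur, which gives the bound $\log2$. The other bound only serves to extend $\Psi$ continuously below $c=1/2$; continuity is checked in Appendix~\ref{apx:count}. Jensen's inequality gives
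\begin{equation}\label{eq:jensen}
\Psi(u)\le\log\sum_q\pi_u(q)w_q\le\log c(u).
\end{equation}

\begin{thm}\label{thm:main}
Fix an odd $n\ge3$. Let the profiles $P_p$ have distinct favorites and a divided culture $\mu$, and suppose that $c(u)>1/2$ for some $u\in K$. Put
\[
\psi=\sup\{\Psi(u):u\in K,\ c(u)>1/2\}.
\]
For every $\eps>0$, whp over the encoding and the scheduler, BR dynamics converge, and the final rank vector $u^*$ and the number $T$ of steps satisfy
\[
c(u^*)\ge\tfrac12-\eps,\qquad \Psi(u^*)\ge\psi-\eps,\qquad
e^{-(\Psi(u^*)+\eps)k}\le T\le e^{-(\psi-\eps)k}.
\]
If, moreover, the maximum of $\Psi$ over $\{u\in K:c(u)\ge1/2\}$ equals $\psi$, then in probability $(\log T)/k\to-\psi$ and $u^*$ approaches the set of maximizers.
\end{thm}

The $\mu$-average of $c$ is $1/2$. Thus the assumption on $c$ fails only if every alternative wins asymptotically half of its contests, that is, if the majority tournament is asymptotically regular. The assumption in the last sentence holds whenever $1/2$ is not a local maximum value of $c$ on $K$. In a divided culture, \eqref{eq:jensen} bounds $\Psi$ away from zero on $K$, so $T$ is exponential in $p$.

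\begin{ex}\label{ex:line}
Draw alternatives from $[0,1]$ with density $2z$, and let three agents have ideal points $0$, $1/4$ and $1/2$. A point $x\le1/2$ has $\pi(3)=2x-x^2$ and $c=1-|x-1/4|$. A point $x\ge1/2$ has $\pi(3)=c=1-x^2$. Hence $\sum_q\pi(q)w_q=c/3+2\pi(3)/3$ has its unique maximum $3/4$ at $x=1/2$. At that point, the distribution $\nu$ concentrated on $3$ attains equality in \eqref{eq:jensen}.

BR dynamics therefore converge whp to $1/2+o(1)$, in $(4/3)^{(3/4+o(1))p}$ steps. They do not select the Condorcet winner near $1/4$. By comparison, the truthful outcome lies in the inefficient region $(1/2,1]$ with probability tending to $3/4$ (Proposition~\ref{prop:ldi}).
\end{ex}

The efficiency in this example is a general property.

\begin{coro}\label{cor:pareto}
Under the main assumptions of Theorem~\ref{thm:main}, the fraction of alternatives that Pareto dominate the final outcome tends to zero in probability.
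\end{coro}

\begin{proof}
By compactness and continuity, it suffices to consider $u\in K$ with $c(u)\ge1/2$ and $\Psi(u)\ge\psi$, and to show that $\Delta=\{z:z_j<u_j\ \forall j\}$ is null. Suppose otherwise. Ties have probability zero, so some $u'\in\Delta\cap K$ beats a set $\Delta'\subseteq\Delta$ of positive measure. Every agent who prefers $u$ to a point also prefers $u'$ to it. In particular, $c(u')>1/2$.

Let $\nu$ be optimal for $u$. Let $\tilde\nu$ have $\mu$-density $\nu(q)/\pi_u(q)$ at the points to which exactly $q$ agents prefer $u$. Then $\tilde\nu(\Delta)=0$. Writing $H$ for binary entropy, the mixture $(1-t)\tilde\nu+t\mu(\cdot\mid\Delta')$ has relative entropy
\[
(1-t)D(\nu\|\pi_u)-t\log\mu(\Delta')-H(t)
\]
with respect to $\mu$. Let $\nu'$ be the law, under this mixture, of the number of agents preferring $u'$. Data processing gives $D(\nu'\|\pi_{u'})\le D(\nu\|\pi_u)+O(t)-H(t)$. Since $w_q$ increases in $q$, we also have $\sum\nu'(q)\log w_q\ge\sum\nu(q)\log w_q-O(t)$. As $H(t)/t\to\infty$ when $t\to0$, a small $t$ yields $\Psi(u')>\Psi(u)\ge\psi$, a contradiction.
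\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We show that, up to factors $e^{o(k)}$, the dynamics find equilibria as uniform sampling from $\calS$ would. The winner is then determined by counting. We also show that states capable of holding the process in a small cycle are exponentially rarer than equilibria.

Fix $\alpha\in(0,1/2)$ such that each point of $K$, and each rank vector for large $p$, has at most $h-1$ coordinates below $\alpha$. Let $\kappa$ be the least number in $(0,1]$ for which the $n$ sets $\{u:u_j<\kappa\}$ coincide up to $\mu$-null sets. It exists because these numbers form a closed subset of $[\alpha,1]$ containing $1$. When $\kappa<1$, the agents agree on which alternatives form the top $\kappa$ fraction. Put $K^\circ=K\cap(0,\kappa)^n$, so that $\mu(K^\circ)=\kappa$. Let $\delta\le\alpha/2$ and $\eta\le\alpha/(8n|V|)$ be small positive constants.

\begin{dfn}
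A state is \emph{slow} if it has BR steps on at most $\delta k$ issues. It is a \emph{trap} if it is slow and has a step to a slow state. It is \emph{open} if, on at least $\eta k$ issues, it has a step to an outcome with all ranks at least $\eta$. It is \emph{receptive} if, on at least $\eta k$ issues, it can be entered by a step from an outcome with all ranks at most $\kappa-\eta$.
\end{dfn}

Condition on a truthful vote profile satisfying \eqref{eq:start}. Let $S_t$ be the state after $t$ steps, and let $\tau$ be the first time that $S_t$ is an equilibrium or a trap. The following lemmas are proved in Appendix~\ref{apx}. In each, ``whp'' refers to the encoding, and the remaining probabilities refer to the scheduler.

\begin{lem}\label{lem:count}
Fix $\eps>0$ and $\phi\in\mathbb R$. If $\delta$ and $\eta$ are sufficiently small in terms of $\mu$ and $\eps$, then whp:
\begin{enumerate}[label=(\roman*),nosep]
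\item the outcome of every equilibrium has $c\ge1/2-\eps$;
\item at most $|\calS|e^{(\phi+\eps)k}$ equilibria have an outcome with $\Psi\le\phi$;
\item there are at most $|\calS|e^{(\psi-\alpha/2)k}$ traps;
\item there are at least $|\calS|e^{(\psi-\eps)k}$ receptive equilibria.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:upper}
Whp, for all $\mathcal B\subseteq\calS$ and $L\ge0$,
\[
\Pr(\tau\le L,\ S_\tau\in\mathcal B)\le e^{o(k)}L|\mathcal B|/|\calS|+o(1).
\]
\end{lem}

\begin{lem}\label{lem:lower}
Whp, for every state $s$ that is neither an equilibrium nor a trap, and every receptive $s'$, the dynamics from $s$ visit $s'$ within $k^2$ steps with probability at least $e^{-o(k)}/|\calS|$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps<\alpha/4$. Visits to different equilibria are disjoint events. By Lemmas~\ref{lem:count}(iv) and~\ref{lem:lower}, from any time before $\tau$ the process converges within $k^2$ steps with probability at least $e^{(\psi-\eps-o(1))k}$. So whp $\tau\le e^{(2\eps-\psi)k}$. By Lemmas~\ref{lem:count}(iii) and~\ref{lem:upper}, the probability of stopping at a trap by then is at most $e^{(2\eps-\alpha/2+o(1))k}+o(1)=o(1)$. Thus whp the dynamics converge with $T=\tau$, and $c(u^*)\ge1/2-\eps$ by Lemma~\ref{lem:count}(i).

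The score $\Psi$ is bounded on $\{c\ge1/4\}$. Cover its range by finitely many multiples $\phi$ of $\eps$. For each, Lemmas~\ref{lem:count}(ii) and~\ref{lem:upper} show that
\[
\Pr\big(\tau=T\le e^{-(\phi+2\eps)k},\ \Psi(u^*)\le\phi\big)=o(1).
\]
Hence whp $T\ge e^{-(\Psi(u^*)+3\eps)k}$. Comparing the two bounds on $T$ gives $\Psi(u^*)\ge\psi-5\eps$. Rescaling $\eps$ proves the displayed claims. The last assertion follows from compactness of $K$ and continuity of $c$ and $\Psi$.
\end{proof}

\subsection{Impartial Culture}

We next treat cultures that have a density bounded between two positive constants. These are not divided. For each outcome $x$, draw $Y(x)\sim\mu$ independently, and let agent $j$ prefer smaller values of $Y_j$. The uniform density gives \emph{impartial culture}, in which rankings are independent and uniform.

\begin{thm}\label{thm:ic}
Fix an odd $n\ge3$ and $\eps>0$, and draw preferences from a culture with density bounded between two positive constants. Whp, BR dynamics converge after between $p^{n-\eps}$ and $p^{n+\eps}$ steps, and every agent ranks the final outcome in the top $O(\log^2p/p)$ fraction.
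\end{thm}

The intuition is that every agent remains in the majority on a constant fraction of the tight issues. An agent whose rank is much larger than $1/p$ can therefore always find an improvement. The process stops only when all agents are satisfied at once, which happens at a rate of about $p^{-n}$. The full proof is in Appendix~\ref{apx:ic}.

\section{Local Dominance Improvement Dynamics}

The search described above depends on agents knowing the current outcome. An uncertain agent must instead consider every resolution of the tight issues.

\begin{prop}\label{prop:ldi}
Fix an odd $n\ge3$ and any profiles with distinct favorites, encoded uniformly at random. Suppose agents have $\ell_\infty$ uncertainty with $r_j^i\ge1$ for all $i$ and $j$. Whp, the truthful vote profile admits no LDI step. Its outcome is within $o(1)$ in total variation of a uniform alternative.
\end{prop}

\begin{proof}
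Condition on a truthful vote profile satisfying \eqref{eq:start}. Each agent regards both results of each tight issue as possible, and these possibilities combine freely. If $j$ has an LDI step on issue $i$, some possible tally makes $j$ pivotal on $i$. So $j$ must prefer the new candidate on $i$ for all resolutions of the other tight issues. This prescribes $j$'s preference in at least $2^{k-1}$ disjoint pairs of outcomes. Apart from at most $n$ pairs containing a favorite, these preferences are independent fair coins. An LDI step therefore exists with probability at most $np\,2^{n-2^{k-1}}$.

By \eqref{eq:start}, each agent loses on some issue, so the outcome differs from every truthful vote. Its alternative is thus uniform among the $m-n$ non-favorites.
\end{proof}

Favorites are distinct whp in the model of Theorem~\ref{thm:ic}, so the proposition applies there as well. Each agent's expected normalized Borda utility $1-y_j$ tends to $1/2$ under LDI dynamics, whereas it is $1-o(1)$ whp under BR dynamics.

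\section{Discussion and Open Questions}

In the random-encoding model, myopic strategic behavior can repair the inefficiency of issue-by-issue voting. An outcome survives only when every member of every narrow majority is content. The dynamics keep reshuffling those majorities, and so favor alternatives that win their contests by large margins. This takes polynomial time under impartial culture and exponential time in the divided cultures of Theorem~\ref{thm:main}.

Several questions remain. First, some cultures are covered by neither theorem, such as those in which a majority, but not everyone, shares a near-favorite. Second, we have fixed an odd number of agents and binary issues. Growing electorates and multi-candidate issues need further ideas. Third, a random encoding makes issues extremely interdependent, and it would be valuable to know what survives when each issue interacts with only a few others. Finally, Example~\ref{ex:line} raises a design question: can a natural scheduler recover Condorcet consistency, or shorten the search while retaining efficiency?

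\begin{thebibliography}{99}
\small
\bibitem[Ahn and Oliveros(2012)]{AO12} D.~Ahn and S.~Oliveros. Combinatorial voting. \emph{Econometrica}, 80(1):89--141, 2012.
\bibitem[Amiet et~al.(2021)]{ACSZ21} B.~Amiet, A.~Collevecchio, M.~Scarsini, and Z.~Zhong. Pure Nash equilibria and best-response dynamics in random games. \emph{Mathematics of Operations Research}, 46(4), 2021.
\bibitem[Beno\^it and Kornhauser(2010)]{BK10} J.-P.~Beno\^it and L.~Kornhauser. Only a dictatorship is efficient. \emph{Games and Economic Behavior}, 70(2), 2010.
\bibitem[Bowman et~al.(2014)]{BHY14} C.~Bowman, J.~Hodge, and A.~Yu. The potential of iterative voting to solve the separability problem in referendum elections. \emph{Theory and Decision}, 77(1), 2014.
\bibitem[Brams et~al.(1998)]{BKZ98} S.~Brams, D.~M.~Kilgour, and W.~Zwicker. The paradox of multiple elections. \emph{Social Choice and Welfare}, 15(2), 1998.
\bibitem[Brandl and Brandt(2024)]{BB24} F.~Brandl and F.~Brandt. A natural adaptive process for collective decision-making. \emph{Theoretical Economics}, 19, 2024.
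\bibitem[Br\^anzei et~al.(2013)]{BCMP13} S.~Br\^anzei, I.~Caragiannis, J.~Morgenstern, and A.~Procaccia. How bad is selfish voting? In \emph{AAAI}, 2013.
\bibitem[Cover and Thomas(2006)]{CT06} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[Derrida(1981)]{Derrida81} B.~Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Physical Review B}, 24(5), 1981.
\bibitem[Grandi et~al.(2022)]{GLOA22} U.~Grandi, J.~Lang, A.~Ozkes, and S.~Airiau. Voting behavior in one-shot and iterative multiple referenda. \emph{Social Choice and Welfare}, 2022.
\bibitem[Johnston et~al.(2023)]{JSST23} T.~Johnston, M.~Savery, A.~Scott, and B.~Tarbush. Game connectivity and adaptive dynamics. arXiv:2309.10609, 2023.
\bibitem[Kavner et~al.(2023)]{KMRX23} J.~Kavner, R.~Meir, F.~Rossi, and L.~Xia. Convergence of multi-issue iterative voting under uncertainty. arXiv:2301.08873; conference version in \emph{IJCAI}, 2023.
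\bibitem[Kavner and Xia(2021)]{KX21} J.~Kavner and L.~Xia. Strategic behavior is bliss: Iterative voting improves social welfare. In \emph{NeurIPS}, 2021.
\bibitem[Kavner and Xia(2024)]{KX24} J.~Kavner and L.~Xia. Average-case analysis of iterative voting. arXiv:2402.08144, 2024.
\bibitem[Knuth(1975)]{Knuth75} D.~Knuth. Estimating the efficiency of backtrack programs. \emph{Mathematics of Computation}, 29, 1975.
\bibitem[Lacy and Niou(2000)]{LN00} D.~Lacy and E.~Niou. A problem with referendums. \emph{Journal of Theoretical Politics}, 12(1), 2000.
\bibitem[Meir et~al.(2010)]{MPRJ10} R.~Meir, M.~Polukarov, J.~Rosenschein, and N.~Jennings. Convergence to equilibria in plurality voting. In \emph{AAAI}, 2010.
\bibitem[Meir et~al.(2014)]{MLR14} R.~Meir, O.~Lev, and J.~Rosenschein. A local-dominance theory of voting equilibria. In \emph{EC}, 2014.
\bibitem[Nunley(2026)]{Nunley26} J.~Nunley. Democracy on rugged landscapes: Phase transitions in optimal voting rules. arXiv:2606.02813, 2026.
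\bibitem[Vapnik and Chervonenkis(1971)]{VC71} V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2), 1971.
\bibitem[Xia et~al.(2011)]{XCL11} L.~Xia, V.~Conitzer, and J.~Lang. Strategic sequential voting in multi-issue domains and multiple-election paradoxes. In \emph{EC}, 2011.
\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{apx}

In Sections~\ref{apx:count}--\ref{apx:lower}, we condition on the truthful vote profile and consider only the $2^k$ outcomes of states. At most $n$ of them carry a favorite; call these \emph{pinned}. The other alternatives are sampled without replacement. Since $m\ge2^k$, comparing falling factorials with powers gives the following fact.

\begin{itemize}
\item[(S)] Given the alternatives at any $2^{o(k)}$ outcomes, those at any $2^{o(k)}$ further unpinned outcomes have a joint density at most $1+2^{-k/2}$ relative to independent uniform draws. In particular, the total variation distance is at most $2^{-k/2}$.
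\end{itemize}

\subsection{Counting Equilibria and Traps}\label{apx:count}

We first check that $\Psi$ is continuous on $\{c>0\}$. Upper semicontinuity follows from compactness and the joint lower semicontinuity of $D$. For the other direction, let $\nu_u$ be $\pi_u$ conditioned on $\{h,\dots,n\}$. Among distributions on this set it uniquely minimizes $D(\cdot\|\pi_u)$, with value $-\log c(u)$, and it is always feasible. If $c(u)\le1/2$, it is the only feasible distribution, and its objective value is continuous in $u$. If $c(u)>1/2$, mix an optimizer with a little of $\nu_u$. The mixture is strictly feasible, so it remains feasible and nearly as good at nearby points.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We use the method of types: $k$ independent draws from a law $\lambda$ on a fixed finite set have polynomially many possible empirical distributions, and each such $\xi$ has probability $e^{-kD(\xi\|\lambda)-O(\log k)}$.

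Let $A_i(x)$ be the set of agents preferring $x$ to $x\oplus i$. Omit pinned neighbors, which affects empirical distributions by $O(1/k)$. Given the alternative at $x$, fact (S) lets us treat the $A_i(x)$ as independent with a common law $\lambda$ within $o(1)$ of $\lambda_{y(x)}$. Likewise, for $x'=x\oplus i_0$, the pairs $(A_i(x),A_i(x'))$ with $i\ne i_0$ can be treated as independent with a product law $\lambda\otimes\lambda'$. A union bound shows that whp, for all $x$ and all adjacent $x'$, their empirical distributions satisfy
\begin{equation}\label{eq:admissible}
D(\xi_A\|\lambda)\le\log2+o(1),\qquad D(\xi_{A,A'}\|\lambda\otimes\lambda')\le\log2+o(1).
\end{equation}
We bound expected counts of states satisfying \eqref{eq:admissible} and apply Markov's inequality. By compactness and lower semicontinuity, it suffices to bound the exponents at limit points, where $\lambda=\lambda_u$ and $\lambda'=\lambda_{u'}$ for some $u,u'\in K$.

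\underline{(Parts (i) and (ii).)} Choose a state uniformly. Its majorities $M_i$ are independent with the uniform law $U$ on $h$-sets. It is an equilibrium exactly when $M_i\subseteq A_i(x)$ for all $i$. Let $\xi$ be a limiting empirical distribution of such pairs $(M_i,A_i)$, and let $\nu$ be the law of $|A|$ under $\xi$. Then
\[
-\log c(u)\le D(\nu\|\pi_u)\le D(\xi_A\|\lambda_u)\le\log2,
\]
which proves (i). Given $A$, the set $M$ is confined to an event of $U$-probability $w_{|A|}$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
D(\xi\|U\otimes\lambda_u)\ge D(\nu\|\pi_u)-\sum_q\nu(q)\log w_q\ge-\Psi(u).
\end{equation}
This proves (ii).

\underline{(Part (iii).)} Choose a state and one of its $hk$ neighbors uniformly. If both are slow, then $M_i\subseteq A_i(x)\cap A_i(x')$ for all but $2\delta k+1$ issues. Let $\xi$ be a limit of the empirical distributions of these triples as $k\to\infty$ and then $\delta\to0$. It is supported on $M\subseteq A\cap A'$. By \eqref{eq:admissible}, $c(u)c(u')\ge1/2$, so by symmetry we may assume $c(u)>1/2$. Every $M$ contains an agent with $u'_j\ge\alpha$, so $\lambda_{u'}(A'\supseteq M)\le1-\alpha$. The chain rule and \eqref{eq:chain} give
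\[
D(\xi\|U\otimes\lambda_u\otimes\lambda_{u'})\ge-\Psi(u)-\log(1-\alpha)\ge-\psi+\alpha .
\]
For sufficiently small $\delta$, the exponent is thus at least $-\psi+2\alpha/3$, which proves (iii).

\underline{(Part (iv).)} Choose $u\in K$ with $c(u)>1/2$ and $\Psi(u)>\psi-\eps/2$. We may assume that $u$ beats a subset of $K^\circ$ of positive measure. Indeed, otherwise $1/2<c(u)\le1-\kappa$ and $\Psi(u)\le\log(1-\kappa)$. Some $u'\in K^\circ$ does beat such a subset. All agents prefer $u'$ to almost every point outside $K^\circ$, so $\pi_{u'}(n)\ge1-\kappa>1/2$. Taking $\nu$ concentrated on $n$ gives $\Psi(u')\ge\log(1-\kappa)$, and we replace $u$ by $u'$.

Choose $q_0\ge h$ such that exactly $q_0$ agents prefer $u$ on a subset of $K^\circ$ of positive measure. By mixing an optimizer with $\nu_u$, choose $\nu$ with objective above $\psi-\eps/2$, with $\nu(q_0)>0$, and with $D_0:=D(\nu\|\pi_u)<\log2$. Let $E_x$ be the event that
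\begin{itemize}[nosep]
\item $y(x)$ lies in a small fixed neighborhood of $u$;
\item the sizes $|A_i(x)|$ have empirical distribution $\nu$, up to rounding;
\item the first $\lceil\eta k\rceil$ neighbors with $|A_i(x)|=q_0$ have all ranks at most $\kappa-\eta$.
\end{itemize}
The last requirement costs a factor $e^{-O(\eta k)}$, with a constant independent of small $\eta$. Fix $0<\eps'<\min\{\eps/4,\log2-D_0\}$. For a small enough neighborhood and small $\eta$, independent draws give $E_x$ probability at least $e^{-(D_0+\eps')k}$.

Choose $\lfloor2^k/k^4\rfloor$ outcomes whose closed neighborhoods are disjoint and unpinned, and expose these in turn. Only $O(m/k^3)$ alternatives are used, while each requirement asks for an alternative from a set of size $\Omega(m)$. So each $E_x$ retains at least half its probability given the earlier exposures. By a Chernoff bound, whp at least $2^ke^{-(D_0+\eps/3)k}$ of them occur. Each supplies
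\[
\prod_i\binom{|A_i(x)|}{h}=\binom nh^k\exp\Big(k\sum_q\nu(q)\log w_q-O(1)\Big)
\]
equilibria. An equilibrium can be entered from each of its neighbors, so these are receptive. Since $|\calS|=2^k\binom nh^k$, part (iv) follows.
\end{proof}

\subsection{Regular States}

Fix a reference state $s'$. For a state $s$ with outcome $x$, partition the issues into \emph{classes} $\{i:s_i=v,\ s'_i=v'\}$, of sizes $N_{vv'}$. Call $s$ \emph{$s'$-regular} if, for every class $I$ and every box $B$,
\[
\big|\,|\{i\in I:y(x\oplus i)\in B\}|-\mu_p(B)|I|\,\big|\le2k^{0.9}.
\]
When all columns of $s'$ are equal, we simply say \emph{regular}. The inequality of \citet{VC71}, applied to boxes, says that for at most $k$ independent draws, some such discrepancy exceeds $k^{0.9}$ with probability $e^{-\Omega(k^{0.8})}$.

\begin{lem}\label{lem:reg}
Whp, for all $s$ and $s'$, all but $O(k^{1/4})$ neighbors of $s$ are $s'$-regular.
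\end{lem}

\begin{proof}
Fix $s$, $s'$, and $\lceil k^{1/4}\rceil$ neighbors of $s$ on distinct issues. Omit these issues, and those leading to pinned outcomes, from the counts. This changes discrepancies by $O(k^{1/4})$. The remaining outcomes $x\oplus i\oplus i'$ are all distinct. By (S), all the chosen neighbors are irregular with probability $e^{-\Omega(k^{1.05})}$. There are only $2^{O(k)}$ choices.
\end{proof}

We assume this conclusion from now on, and record three consequences.

\begin{enumerate}[label=(R\arabic*)]
\item In an $s'$-regular state, agent $j\in M(v)$ has $y_j(x)N_{vv'}+O(k^{0.9})$ steps in class $(v,v')$. Each majority contains an agent with rank at least $\alpha$. So at least $(\alpha-n\eta-o(1))k$ issues admit a step to an outcome with all ranks at least $\eta$. The state is therefore open and not slow.
\item A regular state is receptive if some agent has $d_j\ge k/2$ and $y_j(x)\le\kappa/2$. Indeed, the box where $u_j>\kappa/2$ and all coordinates are at most $\kappa-\eta$ has $\mu$-measure at least $\kappa/2-n\eta>2\eta$.
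\item Each state $s$ differs on at most two issues from a state $\port s$ that is open and receptive. To find it, take $j$ with $d_j(s)\ge hk/n$, and a regular neighbor of $s$. That neighbor has $\Omega(k)$ neighbors with $y_j\le\kappa/2$, and one of them is regular.
\end{enumerate}

\subsection{No State Is Favored}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix a target $s'$, and let $k_0=\lceil k^{0.99}\rceil$. Define
\[
F(s,s')=\frac{\prod_{v,v'}N_{vv'}!}{\prod_{v'}\big(\sum_vN_{vv'}\big)!},\qquad
G(s)=\prod_{v,v'}(N_{vv'}+k_0)!.
\]
Uniformly in the states, $G(s)/G(s')=e^{o(k)}F(s,s')$. Call $s$ \emph{central} if $|N_{vv'}-N_{v^jv'}|\le k_0$ for every $v'$ and every edge $\{v,v^j\}$. Since $V$ is connected, Stirling's formula gives $F(s,s')=e^{o(k)}/|\calS|$ for central $s$.

A step that takes an issue from a class of size $N$ to one of size $N'$ multiplies $G$ by $(N'+k_0+1)/(N+k_0)=O(k^{0.01})$. At an $s'$-regular state, pair the two directions of each edge. By (R1), the sum of the relative changes in $G$ over all available steps is
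\begin{equation}\label{eq:drift}
-\sum_{v'}\sum_{\{v,v^j\}}y_j(x)\,
\frac{k_0\,(N_{vv'}-N_{v^jv'})^2}{(N_{vv'}+k_0)(N_{v^jv'}+k_0)}+O(k^{0.91}).
\end{equation}
The main term is nonpositive whatever the ranks are, because the same agent controls both directions of an edge. There are $\Theta(k)$ steps, so the expected multiplier is at most $1+O(k^{-0.09})$. Call an $s'$-regular state \emph{good} if all its ranks are at least $k^{-0.02}$. At a good state that is not central, \eqref{eq:drift} gives an expected multiplier $1-\Omega(k^{-0.05})$.

To handle the remaining states, introduce weights
\[
W(s)=\begin{cases}
1&\text{if $s$ is good},\\
1+k^{-0.06}&\text{if $s$ is $s'$-regular but not good},\\
k^{0.02}&\text{if $s$ is neither $s'$-regular nor slow},\\
k^{0.04}&\text{if $s$ is slow}.
\end{cases}
\]
Let $s$ be neither an equilibrium nor a trap, and let $\tilde s$ be the next state. If $s$ is not slow, then $\tilde s$ fails to be $s'$-regular with probability $O(k^{-3/4})$, by Lemma~\ref{lem:reg}. This contributes $O(k^{-0.7})$ to $\E[G(\tilde s)W(\tilde s)]/G(s)$. If $s$ is $s'$-regular, then $\tilde s$ has a rank below $k^{-0.02}$ with probability $O(k^{-0.02})$. The extra weight $k^{-0.06}$ thus contributes $O(k^{-0.07})$. If $s$ is slow, then $\tilde s$ is not.

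For noncentral $s$, the ratio $\E[G(\tilde s)W(\tilde s)]/G(s)$ is therefore at most
\[
1-\Omega(k^{-0.05}),\qquad 1+O(k^{-0.07}),\qquad O(k^{0.01}),\qquad O(k^{0.03})
\]
in the four respective cases. Including central states, we obtain
\[
\E[G(\tilde s)W(\tilde s)]\le(1-1/k)\,G(s)W(s)+e^{o(k)}G(s')/|\calS|.
\]
Iterate this inequality, killing the process after $\tau$, and apply Markov's inequality. Summing over times up to $L$ gives
\[
\Pr(\tau\le L,\ S_\tau=s')\le e^{o(k)}\big(F(S_0,s')+L/|\calS|\big).
\]

As $S_\tau$ is slow, it remains to sum the first term over slow $s'$. The states $s'$ with a given table $(N_{vv'})$ contribute a total of
\[
\prod_v\Big(\sum_{v'}N_{vv'}\Big)!\Big/\prod_{v'}\Big(\sum_vN_{vv'}\Big)!
\]
to $\sum_{s'}F(S_0,s')$. By \eqref{eq:start}, this is at most $e^{o(k)}$, and there are polynomially many tables. A fixed state is slow with probability $e^{-\Omega(k)}$: by (S), we may treat its unpinned neighbors as independently offering a step with probability at least $\alpha\ge2\delta$. So whp $\sum_{s'\text{ slow}}F(S_0,s')\le e^{-\Omega(k)}$.
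\end{proof}

\subsection{Short Improvement Paths}

\begin{lem}\label{lem:route}
Whp, whenever an open state $s$ and a receptive state $\tilde s$ differ on $r$ issues, some sequence of $O(r+1)$ BR steps leads from $s$ to $\tilde s$.
\end{lem}

\begin{proof}
Change the differing columns one at a time and apply (R3) to the intermediate states. This reduces the claim to $r\le5$.

\underline{(Step 1: paths of rank vectors.)} For $u,u'\in K^\circ$, a \emph{$j$-transition} from $u$ to $u'$ is allowed if $u'_j<u_j$. Uniform marginals provide points of $K^\circ$ with arbitrarily small $j$th coordinate. So every finite word of agents can be followed from every point of $K^\circ$.

Call $u'$ \emph{universal} if a single word can lead from every point of $K^\circ$ to $u'$. Such a point exists. Take a limit $z$ of points of $K^\circ$ with $z_1=0$, an agent $j$ with $z_j\ge\alpha$, and $u'\in K^\circ$ with $u'_j<\alpha/2$. From anywhere, a $1$-transition reaches a point near $z$, and a $j$-transition then reaches $u'$.

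Let $\kappa_j$ be the supremum of the $j$th coordinate over universal points. The universal points are closed under transitions. Hence, for every $j$, they agree with $\{u_j<\kappa_j\}$ up to a null set. All $\kappa_j$ are thus equal, and minimality of $\kappa$ gives $\kappa_j=\kappa$. So for each $j$, some word $J$ leads from every point of $K^\circ$ to a point with $u_j>\kappa-\eta$.

\underline{(Step 2: many disjoint routes.)} Choose disjoint sets $I_{\rm out}$ and $I_{\rm in}$ of $\lfloor\eta k/3\rfloor$ issues that witness openness and receptiveness and avoid the $r$ differing issues. Match each $i\in I_{\rm out}$ with an $i'\in I_{\rm in}$. Among the remaining issues, $\Omega(k)$ have the same column $v$. Fix $j\in M(v)$ and its word $J=(j_1,\dots,j_f)$. Reserve $f$ of these issues as \emph{scratch} issues and a sufficiently large constant number as \emph{clocks}. Let $\Gamma$ contain the rest. Put $v_t=v$ if $j_t\in M(v)$, and $v_t=v^j$ otherwise, so that $j_t\in M(v_t)$.

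For each $(i,g)\in I_{\rm out}\times\Gamma$, consider the following route.
\begin{enumerate}[nosep]
\item Take the witnessing step on $i$. Then $j$ changes $g$.
\item Change $i'$ to the column from which its witnessing step enters $\tilde s$. Restore $i$. Bring the $r$ differing columns to their values in $\tilde s$. Bring the $t$th scratch column to $v_t^{j_t}$, for each $t$. Do all this along edges of $V$, and after each single change let $j$ change a new clock.
\item For $t=1,\dots,f$, agent $j_t$ changes the $t$th scratch column to $v_t$.
\item Agent $j$ restores the first clock, then those scratch columns with $v_t\ne v$, and then the other clocks in the order in which they were changed.
\item Agent $j$ restores $g$. Take the witnessing step on $i'$ into $\tilde s$.
\end{enumerate}
Call an outcome \emph{interior} if it occurs while $g$ is changed. The interior outcomes of one route are distinct. The clocks distinguish them, except within stretches that change distinct issues, and except when no clock is set. In the latter case, issue $i$ distinguishes the beginning from the end. Moreover, within $I_{\rm out}\cup I_{\rm in}\cup\Gamma$, an interior outcome differs from the outcome of $s$ exactly on $g$ and a nonempty subset of $\{i,i'\}$. Different routes thus have disjoint interiors.

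\underline{(Step 3: some route is improving.)} Assign points of $K^\circ$ to the interior outcomes of a route. Begin with a point having $u_j<\eta$. Use any allowed transitions in stage 2, and reach $u_j>\kappa-\eta$ in stage 3. In stage 4, decrease $u_j$ while keeping it above $\kappa-\eta$. If the actual rank vectors are close enough to these points, every change on the route is a BR step. Only finitely many words occur, so independent draws achieve this with probability $\Omega(1)$.

There are $\Omega(k^2)$ routes, and at most $n$ have a pinned interior outcome. By (S), all fail with probability $e^{-\Omega(k^2)}$. A union bound over the $2^{O(k)}$ choices of states, sets and witnessing agents finishes the proof.
\end{proof}

\subsection{No Receptive State Is Neglected}\label{apx:lower}

We compare short stretches of the dynamics with a symmetric random walk. The \emph{polling chain} $\mathsf P$ picks a uniform issue and a uniform member of its majority, who takes the BR step if it is available. Deleting idle polls recovers BR dynamics. Put $\bar{\mathsf P}=(k+1)^{-1}\sum_{t=0}^k\mathsf P^t$. Let $\ell=\lfloor k^{0.1}\rfloor$, and let $b$ be a power of two with $\log^8k\le b<2\log^8k$.

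For each degree vector $d$, we will choose numbers $\theta_j$ that do not depend on the encoding. Let $Q_d$ be the kernel on $\calS$ that treats columns independently, changing $v$ to $v^j$ with probability $\theta_j$ for each $j\in M(v)$. It is symmetric. Call $(s,\tilde s)$ \emph{$d$-compatible} if $Q_d(s,\tilde s)>0$, both degree vectors are within $k^{0.6}$ of $d$, and each agent $j$ changes $r_j$ votes with $|r_j-\theta_jd_j|\le\ell^{0.6}$. This relation is also symmetric.

\begin{lem}\label{lem:block}
There is a constant $\beta>0$ and a choice of $\theta_j\in[\beta\ell/k,\,b\ell/k]$ with $\theta_jd_j\le\ell$ such that whp, for all $d$ and all $d$-compatible pairs,
\[
\bar{\mathsf P}(\port s,\port{\tilde s})\ge e^{-O(\ell/\log^3k)}\,Q_d(s,\tilde s).
\]
\end{lem}

\begin{proof}
\underline{(Step 1: choosing the rates.)} Split each agent's ranks into $b$ equal intervals. Their products are \emph{cells}. A cell is \emph{heavy} if its $\mu_p$-measure is at least $b^{-n-1}$; the other cells have total measure at most $1/b$. Fix a heavy cell $C_0$ in which an agent with maximal $d_j$ has rank at most $\kappa/2$.

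A random \emph{script} $\omega$ consists of $\ell$ independent pairs $(j_t,C_t)$. Here $j_t=j$ with probability $d_j/(hk)$, and $C_t$ is independently drawn from $\mu_p$. Starting from $C_0$, entry $t$ is \emph{accepted} if $C_t$ lies in a strictly better interval for $j_t$ than the current cell. In that case $C_t$ becomes current. The script is \emph{clean} if every $C_t$ is heavy, every $d_{j_t}\ge k/b$, and no comparison is between equal intervals. This has probability at least $(1-4/b)^\ell$.

From any current cell, agent $j$ accepts the second of the next two entries with probability $\Omega(d_j/k)$. To see this, take a column occurring at least $k/|V|$ times in a state with degree vector $d$. Some member $j'$ of its majority has current rank at least $\alpha-1/b$. With probability $\Omega(1)$, the first entry has agent $j'$ and a cell with $u_{j'}<\alpha/2$ and $u_j\ge\alpha/4$. It is accepted, and then $j$ accepts with probability $\Omega(d_j/k)$.

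By a Chernoff bound, for a small constant $\beta<1$, all agents with $d_j\ge k/\sqrt b$ accept at least $\beta\ell d_j/k$ entries, except with probability $e^{-\Omega(\ell/\sqrt b)}$. This is negligible compared with the probability of being clean. There are at most $(\ell+1)^n$ vectors of acceptance counts. So we can fix counts $(\ell_j)$, satisfying these lower bounds, such that the set $\mathcal W$ of clean scripts with these counts has probability $e^{-O(\ell/b)}$. With the conventions $0/0=0$ and $0^0=1$, define
\[
\theta_j=\max\{\ell_j/d_j,\ \beta\ell/k\},\qquad \Pi=\prod_j\ell_j!/d_j^{\ell_j}.
\]
The stated bounds on $\theta_j$ hold. For each $j$, either $\theta_jd_j=\ell_j$, or both numbers are at most $\ell/\sqrt b$. Using $\ell_j!\ge(\ell_j/e)^{\ell_j}$, compatible pairs satisfy
\begin{equation}\label{eq:Q}
Q_d(s,\tilde s)\le2\prod_j\theta_j^{r_j}e^{-\theta_jd_j}\le k^{O(\ell/\sqrt b)}\,\Pi.
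\end{equation}

\underline{(Step 2: disjoint copies.)} Fix a compatible pair. By adding or removing $O(\ell/\sqrt b)$ issues from those that the agents change, obtain disjoint sets $I_j$ with $|I_j|=\ell_j$ and $j\in M(s_i)$ for $i\in I_j$. Pair up the other issues. A \emph{tag} $Z$ is a union of $\lceil\sqrt\ell\rceil$ pairs. Let $s_Z$ be $s$ with each column in $Z$ changed along a fixed edge. The \emph{copy} of $Z$ consists of all states obtained from $s_Z$ by letting each $j$ change a subset of $I_j$. Let $\tilde s_Z$ be the state where all these changes are made.

Choose $\lceil e^{\sqrt\ell}\rceil$ tags. Distinct tags differ on at least four issues, so the outcomes of different copies have disjoint closed neighborhoods. Together these contain $2^{o(k)}$ outcomes. Discard the at most $n$ copies whose neighborhoods contain a pinned outcome. A copy \emph{succeeds} if all its states are regular, the outcome of $s_Z$ lies in $C_0$, and
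\begin{equation}\label{eq:success}
\mathsf P^\ell(s_Z,\tilde s_Z)\ge e^{-\ell/\sqrt b}\,\Pi.
\end{equation}

\underline{(Step 3: a copy can succeed.)} We show that, under independent draws, a copy succeeds with probability at least $\rho=\exp(-(\log k)^{O(1)})$.

Fix $\omega\in\mathcal W$. A sequence of polls \emph{follows} $\omega$ if poll $t$ asks agent $j_t$ about an issue whose reversal leads into $C_t$. For an accepted entry, this issue must be an unused member of $I_{j_t}$. For any other entry, it must lie outside $\bigcup_jI_j$. If the initial outcome lies in $C_0$, such a sequence ends at $\tilde s_Z$. Build a sequence by choosing uniformly among the $X_t$ eligible issues at each entry, stopping if $X_t=0$. For a fixed encoding, the number of sequences following $\omega$ is the expectation of $\prod_tX_t$.

At an accepted entry, let $R_t\ge1$ be the number of unused members of $I_{j_t}$. Let $E_\omega$ be the event that the initial outcome lies in $C_0$, all states of the copy are regular, and
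\[
X_t\ge(1-1/b)R_t\,\mu_p(C_t)\quad\text{at every accepted entry.}
\]
Successive accepted entries inspect successive levels of the copy. So, given the earlier accepted entries, $X_t$ is binomial with parameters $R_t$ and $\mu_p(C_t)$. If $R_t\ge b^{n+4}$, the inequality fails with probability at most $e^{-b/2}$. There are at most $nb^{n+4}$ other accepted entries, and at each of them $X_t=R_t$ with probability at least $b^{-(n+1)b^{n+4}}$. Regularity fails with probability at most $2^\ell e^{-\Omega(k^{0.8})}$. Hence $\Pr(E_\omega)\ge2\rho$, for a $\rho$ of the stated form.

On $E_\omega$, regularity gives $X_t\ge(1-1/b)d_{j_t}\mu_p(C_t)$ at the entries that are not accepted. The product of the $R_t$ is $\prod_j\ell_j!$. Therefore
\[
(hk)^{-\ell}\prod_tX_t\ge(1-1/b)^\ell\,\Pi\,\Pr(\omega).
\]
A sequence of polls has probability $(hk)^{-\ell}$ and follows at most one script. It follows that
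\[
\mathsf P^\ell(s_Z,\tilde s_Z)\ge(1-1/b)^\ell\,\Pi\,\Pr(\mathcal W)\,\chi,\qquad
\chi=\sum_{\omega\in\mathcal W}\Pr(\omega\mid\mathcal W)\Pr(E_\omega\mid\text{encoding}).
\]
The variable $\chi\in[0,1]$ has mean at least $2\rho$, so $\chi\ge\rho$ with probability at least $\rho$. In that event, the copy succeeds.

\underline{(Step 4: conclusion.)} By (S), all copies fail with probability at most $2\exp(-\rho(e^{\sqrt\ell}-n))$. This survives a union bound over all $d$ and compatible pairs. In a successful copy, $s_Z$ is receptive by (R2) and $\tilde s_Z$ is open by (R1). Lemma~\ref{lem:route} joins $\port s$ to $s_Z$, and $\tilde s_Z$ to $\port{\tilde s}$, by $O(\ell/\sqrt b)$ steps. Each step has polling probability $1/(hk)$. Combining this with \eqref{eq:Q} and \eqref{eq:success} proves the lemma, as $\sqrt b\ge\log^4k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
From a state that is neither an equilibrium nor a trap, at most one step reaches a state that is not slow. By Lemma~\ref{lem:reg}, one more step can reach a regular state. At a cost $k^{-O(1)}$, we may thus assume that $s$ is open. By Lemma~\ref{lem:route}, it then suffices to travel from $\port s$ to $\port{s'}$.

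Define an auxiliary process with $z_0=s$. Let $d^{(t)}$ be a deterministic degree vector within $O(1)$ of the expected degree vector of $z_t$, and draw $z_{t+1}$ from $Q_{d^{(t)}}(z_t,\cdot)$. Its columns are independent. Run it for $L=\lceil Ck\log k/\ell\rceil$ rounds. By Bernstein's inequality, whp every pair $(z_t,z_{t+1})$ is $d^{(t)}$-compatible.

Each column follows lazy symmetric kernels on the connected graph $V$, with all edge probabilities at least $\beta\ell/k$. Each round thus contracts its Euclidean distance from the uniform distribution by a factor $1-\Omega(\ell/k)$. For a large constant $C$, the law of $z_L$ is within $o(1)$ of uniform in total variation.

Let $f(z)$ be the probability that $z_L=z$ and all pairs are compatible. Define $f'$ in the same way from $s'$. Both are within $o(1)$ of uniform in $\ell_1$ norm, so both exceed $1/(2|\calS|)$ on at least half of $\calS$. Hence
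\[
\sum_zf(z)f'(z)\ge\frac1{8|\calS|}.
\]
By symmetry, we can reverse the second process. The left side is then the total $Q$-weight of a family of compatible sequences of length $2L$ from $s$ to $s'$. Apply Lemma~\ref{lem:block} to each pair in each sequence. The map $z\mapsto\port z$ has at most $O(k^2)$ preimages per state, so
\[
\bar{\mathsf P}^{2L}(\port s,\port{s'})\ge
e^{-O(L\ell/\log^3k)}\,k^{-O(L)}\,\frac1{8|\calS|}=\frac{e^{-o(k)}}{|\calS|}.
\]
This uses at most $2Lk=o(k^2)$ polls.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ic}}\label{apx:ic}

We may assume $\eps\le0.1$. Write $\|\cdot\|$ for the maximum norm.

\paragraph{Decoupling the initial votes.}
Two given agents share a favorite with probability at most $m\,\E(1-\max\{Y_j,Y_{j'}\})^{m-1}=O(1/m)$. Draw independent uniform strings $a_1,\dots,a_n$. Whp, these and the favorites are $2n$ distinct outcomes. Exchange the vector at $j$'s favorite with that at $a_j$, for each $j$. This preserves the law of $Y$ up to $o(1)$ in total variation, and makes $(a_j)$ truthful. It therefore suffices to run the dynamics from $(a_j)$ without the exchanges, provided that they never examine an exchanged outcome.

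Let $x_t$ be the outcome after $t$ steps. At time $t$, we \emph{examine} $x_t$ and its $k$ neighbors. Newly examined vectors are independent draws from $\mu$. We run for at most $t_{\max}=k^{n+\eps}$ steps. Whp, no examined vector has a coordinate below $2^{-p/2}$, while every favorite has one. So no original favorite is examined. The strings $a_j$ are handled by (C1) below.

\paragraph{Four conditions.}
Call $x$ \emph{low} if $\|Y(x)\|<k^{-0.9}$. Let $N_v$ count the columns equal to $v$ in the current state, and let $R$ be a large constant. At each time $t$, we check the following conditions in order, and stop if one fails.
\begin{enumerate}[label=(C\arabic*),nosep]
\item $x_t$ is at distance more than $3$ from every $a_j$ and from every $x_{t'}$ with $t'\le t-R$.
\item $N_v\ge k/(2|V|)$ for every $v$.
\item At most one low outcome is first examined at times $t-R,\dots,t$.
\item For each $v$, the number of issues with column $v$ and $Y(x_t\oplus i)\in B$ is
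\[
N_v\mu(B)+O\big(\sqrt{k\mu(B)}\log k+\log^2k\big).
\]
Here $B$ ranges, for each $j$, over the boxes $\{u_j<Y_j(x_t)\}$, $\{u_j<1/k\}$, and
\[
B_j=\{Y_j(x_t)/2<u_j<Y_j(x_t),\ u_{j'}>1/2\ \forall j'\ne j\}.
\]
\end{enumerate}

Suppose they hold. By (C1) and (C3), at most one of $x_t$ and its neighbors is low. If $x_t$ is not low, there are $\Lambda=\Theta(k\|Y(x_t)\|)=\Omega(k^{0.1})$ steps. Any given issue is then chosen with probability $O(k^{-0.1})$. Also, with probability $\Omega(1)$, the agent $j$ with largest $Y_j(x_t)$ steps to an unvisited outcome in $B_j$.

Call time $t$ \emph{ordinary} if $x_t$ is visited for the first time and all its coordinates exceed $1/4$. Two consecutive steps of the kind just described produce an ordinary time. So from any time, with probability $\Omega(1)$, the process stops or has an ordinary time within three steps. By concentration, whp every window of $\lceil\sqrt k\rceil$ steps before stopping contains $\Omega(\sqrt k)$ ordinary times and at most $k^{0.45}$ visits to low outcomes.

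We now show that each condition is the first to fail with probability $o(1)$.

\underline{(C1).} For $t<R$, this follows from \eqref{eq:start}. Otherwise, fix one of the listed outcomes $z$, known at time $t-R$. To finish within distance $3$ of $z$, the next $R$ steps must stay within distance $R+3$ of it, and at least $(R-3)/2$ must approach it. Call such a step \emph{unlucky} if it starts at an outcome that is not low, and either approaches $z$ or enters a low outcome. This has conditional probability $O(k^{-0.1})$. Apart from the first of the $R$ steps, every approaching step is unlucky or follows an unlucky step. So at least $(R-5)/4$ steps are unlucky. For large $R$, this has probability at most $k^{-3n}$. There are $O(t_{\max}^2)$ choices of $(t,z)$.

\underline{(C2).} Let $\Phi=\sum_v(N_v-k/|V|)^2$, which is initially $o(k^2)$. A step from $v$ to $v^j$ changes it by $2(N_{v^j}-N_v)+2=O(k)$. At an outcome that is not low, (C4) gives an expected change of
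\[
-\frac2\Lambda\sum_{\{v,v^j\}}Y_j(x_t)(N_v-N_{v^j})^2+O(k^{0.96}).
\]
At ordinary times, the first term is $-\Omega(\Phi/k)$, as $V$ is connected. Over a window, the error terms and low outcomes contribute $o(k^{1.5})$. By Azuma's inequality, whp so do the fluctuations, in all windows. Thus, for any fixed $\zeta>0$, $\Phi$ decreases over each complete window that starts with $\Phi\ge\zeta k^2$. Within a window it changes by $O(k^{1.5})$. So $\Phi\le2\zeta k^2$ throughout, which gives (C2) for small $\zeta$.

\underline{(C3).} Each stretch examines $O(k)$ new outcomes. The failure probability is $O(t_{\max}k^2k^{-1.8n})=o(1)$, since $n\ge3$.

\underline{(C4).} By (C1), only $O(R)$ neighbors of an outcome have been examined before its first visit. Bernstein's inequality gives (C4) at that visit, with failure probability smaller than any power of $k$. All later visits occur within $R$ steps, so they change the counts by $O(R)$.

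\paragraph{Convergence and welfare.}
Consider an ordinary time $t$, before its new neighbors are examined. By (C1) and earlier instances of (C4), only $O(\log^2k)$ examined outcomes at distance $2$ from $x_t$ have a coordinate below $1/k$. Each is adjacent to two neighbors of $x_t$. Hence at least $k/2$ neighbors $z$ of $x_t$ are unexamined and have no examined neighbor with such a coordinate.

For each such $z$, with probability $\Omega(k^{-n})(1-n/k)^k=\Omega(k^{-n})$, all coordinates of $z$ are below $1/k$ and no neighbor of $z$ has a coordinate below $1/k$. The process then enters $z$ with probability at least $1/k$, and converges there. So each ordinary time leads to convergence with conditional probability $\Omega(k^{-n})$. A run of $t_{\max}$ steps whp has $\Omega(t_{\max})$ ordinary times. Hence the process converges by time $t_{\max}$ whp.

At the equilibrium, (C2) and (C4) force $\|Y(x_T)\|=O(\log^2k/k)$. By Hoeffding's inequality, whp all ranks $y_j(x)$ are within $2^{-p/3}$ of $Y_j(x)$. This proves the claim about ranks.

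\paragraph{The lower bound on $T$.}
Run the polling chain, now revealing a vector only when its outcome is polled. Newly polled vectors are again independent draws from $\mu$. Let $L=k^{n-\eps}$. Whp, neither the initial outcome nor any of the first $L$ polls has $\|Y\|=O(\log^2k/k)$. So convergence takes more than $L$ polls.

By (C2) and (C4), each state visited before convergence has $\Omega(k\|Y\|/\log^2k)$ steps. Whp, each visit therefore lasts at most $\log^4k/\|Y\|$ polls. By (C1), each outcome is visited at most $R$ times. Since
\[
\E\big[\|Y\|^{-1}\mathbf 1\{\|Y\|<k^{-\eps}\}\big]=O(k^{-\eps(n-1)}),
\]
whp only $o(L)$ of the first $L$ polls occur at outcomes with $\|Y\|<k^{-\eps}$. Every other visit lasts at most $k^\eps\log^4k$ polls, so $T\ge k^{n-3\eps}$. As $k=\Theta(p)$, rescaling $\eps$ completes the proof. \qed

\end{document}
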